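# The computational price of model error in point clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact clustering of $n$ observations in $\mathbb R^p$ whose means lie within distance $\delta$ of one of $K$ centers. The noise is isotropic Gaussian with known variance $\sigma^2$, every group has at least $m$ points, and $p\ge n/m$. For bounded $K$ and $\log n\lesssim m\le n/(8K)$, we find a separation rate below which low-degree polynomials fail and above which a polynomial-time estimator succeeds, up to logarithmic factors. The rate contains a new term in $\delta$, whose exponent is different for two groups and for three or more. For instance, take $m=n^{2/3}$, $p=n^{1/3}$ and $\delta=\sigma$. The squared separation rate is then $\sigma^2n^{1/21}$ for two groups and $\sigma^2n^{1/18}$ for three, whereas exhaustive search needs only $\sigma^2\log n$.

## 1 Introduction

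Mixture models assume that all observations of a group have the same mean. Royer [1] relaxed this by letting each mean move in a ball of radius $\delta$ around the center of its group. He analyzed a corrected version of the semidefinite relaxation of K-means [2], and observed that a model error $\delta$ of order $\sigma\sqrt{\log n}$ leaves his separation condition unchanged. We ask how far this condition can be improved by efficient estimators, and whether model error is still harmless once it has been improved.

Later work mostly concerns $\delta=0$. Sharp statistical thresholds for exact recovery are given in [3, 4]. Low-degree lower bounds were obtained by Even, Giraud and Verzelen [5] in high dimension, and by Carpentier and Verzelen [6] in moderate and small dimension. These barriers are caused by a large number of groups. On the algorithmic side, Liu and Li [7] and Diakonikolas and Kane [8] reach logarithmic separations by iterated tensor projections, given polynomially many observations.

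Here we prove a low-degree lower bound in which the barrier is caused by model error, with as few as two groups and fully known noise. We match it by an estimator that works for every configuration of centers and perturbations. To our knowledge, the dependence on $\delta$ is new in both bounds. We also show by an example that the term in $\delta$ stated in [1] is too small for the estimator studied there.

Several ingredients are borrowed. Hiding a direction by matching moments goes back to [9], and the instances closest to ours are in [10, 11, 12]. There the disguise is an unknown covariance, whereas ours must fit in a ball of radius $\delta$. Almost orthonormality was brought to low-degree estimation in [13]; we derive it from hypercontractivity. Our estimator uses the iterated projections of [7, 8], tensor unfolding [14] and Gaussian cloning [15]. It adds a splitting step under which all tensor powers are estimated at the cost of the fourth moment.

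**Notation.** We write $|x|$ for the Euclidean norm, $|M|_{op}$ and $|M|_F$ for the operator and Frobenius norms, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The sign $\lesssim$ hides an absolute constant.

## 2 Clustering with perturbed means

Let $\mathcal G=\{G_k\}_{1\le k\le K}$ be a partition of $[n]$, with $K\ge2$. We observe independent vectors
$$X_a=\nu_a+E_a,\qquad E_a\sim\mathcal N(0,\sigma^2I_p),\qquad a\in[n].$$

**Definition 1.** The class $\Theta$ consists of the pairs $(\mathcal G,\nu)$ such that every group has at least $m$ points, and there are centers $\mu_1,\dots,\mu_K$ with $|\mu_k-\mu_l|\ge\Delta$ for $k\neq l$ and $|\nu_a-\mu_k|\le\delta$ for $a\in G_k$.

This is the isotropic Gaussian case of the generalized model of [1], so our lower bound applies to that model. Three quantities will matter:

- the discriminating capacity $\rho:=\Delta/\delta$;
- the imbalance $L:=n/m$;
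- the ratio $\beta:=\min(1,\sqrt n/m)$.

Convex corrected K-means maximizes $\langle XX^T-\widehat\Gamma,B\rangle$ over the positive semidefinite, entrywise nonnegative matrices $B$ with $B1_n=1_n$ and trace $K$. Here $\widehat\Gamma$ is a diagonal correction, recalled in B.1. The target $B_{\mathcal G}$ has entries $1/|G_k|$ on $G_k\times G_k$ and zero elsewhere. Up to logarithms, the sufficient condition stated in [1] is
$$\Delta^2\gtrsim\sigma^2L+\sigma^2\frac{\sqrt{pn}}m+\sigma\delta\frac{\sqrt p}m+\delta^2\Big(1+\frac{\sqrt n}m\Big).\tag{2.1}$$

**Proposition 1.** *Let $\sigma=0$, $K=3$, $p\ge2$, $m\ge3$, and let $n\ge4m$ be even. If $\Delta^2<\delta^2L$, then for some element of $\Theta$ the matrix $B_{\mathcal G}$ is not a maximizer of convex corrected K-means.*

With $m=\sqrt n$, $\rho$ a large constant and $n$ large, condition (2.1) holds and recovery fails. The proof in [1] uses $|W_1|_{op}\le\delta^2\sqrt n$ for an $n\times n$ matrix with entries bounded by $\delta^2$, where only $\delta^2n$ is valid. So that estimator pays $\delta^2L$ for model error. We now look for the price that cannot be avoided.

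## 3 How much model error can be tolerated?

From now on $\sigma>0$. Set $\alpha:=3$ if $K=2$ and $\alpha:=2$ if $K\ge3$, and define
$$\boxed{\ \Delta_*^2:=\sigma^2+\delta^2+\sigma^2\beta\sqrt p+\big(\sigma^4\delta^\alpha\beta L\big)^{2/(4+\alpha)}\ }\tag{3.1}$$
The last term is $(\sigma^4\delta^3\beta L)^{2/7}$ for two groups and $(\sigma^4\delta^2\beta L)^{1/3}$ for three or more.

If $Km<n$ and $\Delta\le\max(\sigma,\delta)$, no estimator recovers $\mathcal G$ with probability $3/4$ throughout $\Theta$. Indeed, take two centers at distance $\Delta$. If $\Delta\le\delta$, a mean placed at one of them may belong to either group. If $\Delta\le\sigma$, moving it to the other center changes the law by at most $0.4$ in total variation.

For larger $\Delta$ we follow [5, 16] and consider polynomial estimators of
$$x:=\mathbf 1\{1\text{ and }2\text{ belong to the same group}\}.$$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Assume that $p\ge L$ and $8Km\le n$, and let $D$ be an integer with $\log n\le D\le cm$. If*
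$$\max(\sigma^2,\delta^2)\le\Delta^2\le c\,\Delta_*^2/D^3,$$
*then there is a prior supported on $\Theta$ under which $\operatorname{Var}(x)\ge m/n$ and every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E\,(f(X)-x)^2\ge(1-1/D)\operatorname{Var}(x).$$

Such polynomials therefore do essentially no better than a constant. By comparison, an estimator that recovers $\mathcal G$ with probability $1-1/n$ has risk at most $\operatorname{Var}(x)/m$. Failure at polylogarithmic degree is the customary evidence of computational hardness. It does not prove that every polynomial-time algorithm fails.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Assume that $p\ge L$, and let $\ell:=\lceil20\log(np)\rceil$. If $\Delta\ge(K\ell)^C\Delta_*$, then a randomized polynomial-time estimator, given $(K,m,\sigma,\delta,\Delta)$, recovers $\mathcal G$ with probability at least $1-1/n$ for every element of $\Theta$.*

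Time is counted in arithmetic operations, spectral decompositions and Gaussian draws. Without a time constraint, the last term of (3.1) is not needed.

**Proposition 2.** *If $\Delta^2\ge C\big(\delta^2+\sigma^2(K+\log n+p/m)\big)$ for a large absolute constant $C$, then an exhaustive search recovers $\mathcal G$ with probability at least $1-1/n$ for every element of $\Theta$.*

In the following discussion $K$ is bounded, the assumptions of Theorem 1 on $(n,p,m)$ hold, and logarithms are ignored.

**High dimension.** If $p\ge\sqrt n$, then $\beta L\le\beta^2p$, so the last term of (3.1) is dominated by $\delta^2+\sigma^2\beta\sqrt p$. Model error is harmless until it is comparable to $\Delta$. For $m\ge\sqrt n$, the term $\sigma^2\sqrt{pn}/m$ of (2.1) is needed by low-degree polynomials, as in the balanced case [5]. The term $\sigma^2L$ can be removed.

**Moderate dimension.** If $L\le p<\sqrt n$, the new term can dominate. For $m=n^{2/3}$ and $p=n^{1/3}$, the rates for $\Delta^2/\sigma^2$ are as follows.

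| | $\delta=0$ | $\delta=\sigma$ |
|---|---|---|
| Condition (2.1) | $n^{1/3}$ | $n^{1/3}$ |
| Rate (3.1), $K\ge3$ | $1$ | $n^{1/18}$ |
| Rate (3.1), $K=2$ | $1$ | $n^{1/21}$ |
| Exhaustive search | $1$ | $1$ |

A model error of one standard deviation thus opens a polynomial gap where there was none. For three groups, the gap already appears beyond $\delta=\sigma n^{-1/12}$.

**Two groups or three.** A small group at $\Delta u$ adds variance $\Delta^2/L$ in the direction $u$. The perturbations can add the same variance in $q\approx L/\rho^2$ other directions. If a second small group sits at $-\Delta u$, third moments vanish too, and fourth moments reveal $u$ only when $\Delta^4\gtrsim\sigma^4\beta q$. With two groups, the perturbations must cancel the third moment themselves. This takes $\rho$ times more variance along $u$, which leaves $q\approx L/\rho^3$.

**The estimator.** After a spectral projection, we repeatedly take the tensor square of the data and project it back to a small dimension. After $O(\log\ell)$ squarings only the longest means remain visible, which gives a direction correlated with a center. We remove that direction and repeat. For two groups, part of the space is treated with third moments instead.

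## 4 Conclusion

For a bounded number of groups and $p\ge n/m$, the rate (3.1) describes how far the condition of [1] can be improved, up to logarithms and in the low-degree sense. We leave open the range $p<n/m$, the optimal dependence on $K$, and an upper bound for unknown point-dependent covariances.

# Appendix

## A Intermediate results

This appendix prepares the proof of Theorem 2. Put
$$\Lambda:=K\ell,\qquad\theta:=\Lambda^{-C},\qquad\eta:=c_0/\Lambda,\qquad\tau:=\eta^2m,$$
where $c_0$ is a small absolute constant. We write $a\lessapprox b$ if $a\le\Lambda^{C'}b$, and $a\ll b$ if $a\lessapprox\theta^{c'}b$. Here $C',c'>0$ are absolute constants that do not depend on $C$. Only finitely many such relations are used, so for $C$ large each relation $a\ll b$ makes $a/b$ smaller than any prescribed power of $1/\Lambda$. "With high probability" (w.h.p.) means outside $O(n^2\Lambda^{O(1)})$ events, each of probability at most $e^{-\ell}$.

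### A.1 Copies and arrays

Draw independent matrices $W^1,\dots,W^J$ with $\mathcal N(0,J\sigma^2)$ entries, and let $\bar W$ be their average. The matrices $X+W^i-\bar W$ are jointly Gaussian and uncorrelated. They are therefore independent *copies* of the data, with variance $J\sigma^2$. Each operation below uses fresh copies and is analyzed conditionally on the earlier ones.

An *array* is a random matrix $Z$ with independent rows $Z_a=z_a+\xi_a$, where $z_a=\mathbb EZ_a$. We write $Z=N+E$ with $N=\mathbb EZ$, and $M:=N^TN$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

The *diameter* of the array is the largest value of $|z_a-z_b|$ within a group. With $\bar z_k$ the average of the $z_a$ over $G_k$, its *scatter* is
$$S:=\sum_k\sum_{a\in G_k}|z_a-\bar z_k|^2=\sum_k\frac1{2|G_k|}\sum_{a,b\in G_k}|z_a-z_b|^2.$$
Replacing each row of $N$ by its group average gives a matrix of rank at most $K$. Together with the Cauchy–Schwarz inequality, this yields
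$$\sum_{i>K}\lambda_i\le S,\qquad|G_k|\,|\bar z_k|^2\le|N|_{op}^2,\qquad|N|_F^2\le S+K|N|_{op}^2.\tag{A.1}$$

The array has *noise level* $s$ if $\|\langle u,\xi_a\rangle\|_\ell\le s|u|$ for all $u$ and $a$. Then $\operatorname{Cov}(\xi_a)\preceq s^2I$, and Minkowski's inequality gives $\||U\xi_a|\|_\ell\le s|U|_F$ for every matrix $U$.

Suppose that two independent arrays have noise level $s\le1$ and means of norm at most $1$. Then $(Z_a\otimes Z'_a)_a$ has noise level $3s$. Indeed its noise is $z_a\otimes\xi_a'+\xi_a\otimes z_a'+\xi_a\otimes\xi_a'$, and conditioning on $\xi'_a$ gives $\|\xi_a^TU\xi_a'\|_\ell\le s^2|U|_F$.

We use the matrix Rosenthal inequality ([17, Theorem A.1], after symmetrization and dilation). For at most $e^\ell$ independent centered $d_1\times d_2$ matrices $S_a$, with $2\log(d_1+d_2)\le\ell$,
$$\Big\|\big|\textstyle\sum S_a\big|_{op}\Big\|_\ell\lesssim\sqrt\ell\,\max\Big(\big|\sum\mathbb ES_aS_a^T\big|_{op},\big|\sum\mathbb ES_a^TS_a\big|_{op}\Big)^{1/2}+\ell\max_a\big\||S_a|_{op}\big\|_\ell.\tag{A.2}$$
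By Markov's inequality, a bound in $L^\ell$ holds w.h.p. after multiplication by $e$.

### A.2 Second moments from two copies

**Lemma 1.** *Let $Z,Z'$ be independent copies of an array with noise level $s$, and let $\widehat M:=(Z^TZ'+Z'^TZ)/2$. For $\tau'>0$ set*
$$w:=\max_a\||\xi_a|\|_\ell,\qquad v:=\Big|\sum_a\operatorname{Cov}(\xi_a)\Big|_{op},\qquad\kappa:=\sum_i\frac{\lambda_i}{\lambda_i+\tau'}.$$
*If $\tau'\ge C_1\ell^2(w^2+w\sqrt v+s^2\kappa)$ for a large absolute constant $C_1$, then w.h.p.*
$$\tfrac12M-\tau'I\preceq\widehat M\preceq\tfrac32M+\tau'I.\tag{A.3}$$
*In that case, the projector $\Pi_r$ on the $r$ leading eigenvectors of $\widehat M$ and the leading eigenvector $\hat u$ satisfy*
$$|N(I-\Pi_r)|_{op}^2\le3\lambda_{r+1}+4\tau',\qquad\hat u^TM\hat u\ge\lambda_1/3-2\tau'.\tag{A.4}$$

Here and below, a projector whose prescribed rank exceeds the dimension is the identity.

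*Proof.* Let $B:=N(M+\tau'I)^{-1/2}$, with rows $b_a$. Then $|B|_{op}\le1$ and $|B|_F^2=\kappa$. Applying (A.2) to $b_a\xi_a^T$ and to $\xi_a\xi_a'^T$ gives
$$|B^TE|_{op}\lesssim\ell(w+s\sqrt\kappa),\qquad|E^TE'|_{op}\lesssim\ell(w\sqrt v+w^2).$$
For a unit vector $u$ we have $Nu=B(M+\tau'I)^{1/2}u$. Hence
$$|u^T(\widehat M-M)u|\le\tfrac12u^T(M+\tau'I)u+\tfrac12|B^T(E+E')|_{op}^2+|E^TE'|_{op}\le\tfrac12u^TMu+\tau'.$$
This is (A.3). If $\Pi_ru=0$, then $u^T\widehat Mu\le\lambda_{r+1}(\widehat M)\le\frac32\lambda_{r+1}+\tau'$. Also $\hat u^T\widehat M\hat u\ge\lambda_1/2-\tau'$. Applying (A.3) once more gives (A.4). ∎

### A.3 Finding one direction

In this subsection we assume
$$\beta\ll1,\quad s\ll1,\quad\epsilon\ll1,\quad s^4\beta^2L\ll1,\quad s^4\beta L\epsilon^\alpha\ll1.\tag{A.5}$$
In particular $\sqrt n=\beta m$ and $L=\beta\sqrt n=\beta^2m$. We call an array *normalized* if it has noise level $s$, diameter at most $\epsilon$, $|N|_F^2\le n\epsilon^2$ and $\max_a|z_a|=1$.

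**Lemma 2.** *From $O(\ell)$ copies of a normalized array of dimension $d\lessapprox1+L\epsilon^\alpha$, one can compute a unit vector $\hat u$ such that w.h.p. $\max_a\langle z_a,\hat u\rangle^2\ge1/(100K)$.*

*Proof.* Let $r:=d+K+\lceil L\epsilon^3\rceil$. By (A.5), $4r\le\sqrt n$ and $\beta(1+s^4r)\ll1$. Let $t$ be the power of two in $[\ell,2\ell)$.

*Squaring.* We repeat the following three operations $\log_2t$ times, starting from the given array.

1. From one copy of the current array, compute the projector $P_0$ on its $h:=\lceil s^{-2}\rceil$ leading right singular vectors. Put $P_1:=I-P_0$.
2. For $i,j\in\{0,1\}$, consider the array $(P_iZ_a\otimes P_jZ'_a)_a$, which we call a block. From two copies of each block, compute the projector $\Pi_r$ of Lemma 1.
3. Concatenate the four projected blocks, in orthonormal coordinates. This is the next array, of dimension at most $4r$.

After $k$ squarings a copy costs $2^k$ original copies, so the total cost is $O(t)$. Each new array is an orthogonal projection of a tensor square, and $z\mapsto z\otimes z$ is $2$-Lipschitz on the unit ball. So all arrays and blocks have means of norm at most $1$, diameter at most $t\epsilon$, and noise level at most $3^{\log_2t}s\lessapprox s$.

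For two original means in one group, $|z_a^{\otimes2}-z_b^{\otimes2}|\le\epsilon(|z_a|+|z_b|)$. The first tensor square thus has scatter at most $2\epsilon^2|N|_F^2\le2n\epsilon^4$. Every block therefore has scatter at most $2t^2n\epsilon^4\le\tau L\epsilon^3$. By (A.1), it satisfies $\lambda_{r+1}\le\tau$, and $\kappa\le r$ for $\tau'=\tau$.

*Lemma 1 applies to every block.* For the current array, (A.2) gives $|E|_{op}\lessapprox s\sqrt n$. The $(h+1)$-th singular value of $N$ is at most $\sqrt{n/h}$. By Weyl's inequality,
$$|NP_1|_{op}\le\sqrt{n/h}+2|E|_{op}\lessapprox s\sqrt n.$$
Moreover $\||P_0Z_a|\|_\ell\lessapprox1$ and $\||P_1Z_a|\|_\ell\lessapprox1+s\sqrt r$. The three blocks with $(i,j)\ne(1,1)$ thus satisfy
$$w\lessapprox1+s\sqrt r,\qquad v\lessapprox ns^2.\tag{A.6}$$
For the block $(1,1)$, put $y_a:=P_1z_a$ and $C_a:=\operatorname{Cov}(P_1\xi_a)$. Row $a$ has covariance $C_a\otimes y_ay_a^T+y_ay_a^T\otimes C_a+C_a\otimes C_a$, so
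$$w\lessapprox1+s^2r,\qquad v\lessapprox s^2|NP_1|_{op}^2+ns^4\lessapprox ns^4.$$
Since $r\le\sqrt n$, in all four cases
$$w^2+w\sqrt v+s^2\kappa\lessapprox\sqrt n\,(1+s^4r)=m\beta(1+s^4r)\ll m.$$
So Lemma 1 applies with $\tau'=\tau$.

*The longest mean survives.* By (A.4) and (A.1), projecting a block moves each group average by at most $\sqrt{7\tau/m}\le3\eta$. It therefore moves each mean by at most $3\eta+t\epsilon\le4\eta$. The four blocks are orthogonal, so one squaring sends a mean of norm $y$ to a mean of norm in $[y^2-8\eta,y^2]$. The final array $F$, with means $f_a$, thus satisfies
$$|f_a|\le|z_a|^t\ \text{ for all }a,\qquad\max_a|f_a|\ge1-8t\eta\ge1/2.$$
From here on, $z_a$ denotes the original means.

*Reading off a direction.* The group of the longest $f_a$ has at least $m$ points and diameter at most $t\epsilon$. Hence $\lambda_1(\sum_af_af_a^T)\ge m/5$. The array $F$ satisfies (A.6) and $\kappa\le4r$. So Lemma 1 gives a unit vector $e$ for which the weights $\omega_a:=\langle f_a,e\rangle^2$ have sum $W\ge m/20$.

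Now apply Lemma 1 to the array $(\langle F_a,e\rangle Z_a)_a$, with $Z$ an independent copy of the original array. It also satisfies (A.6) and $\kappa\le4r$, and its matrix $M$ is $\sum_a\omega_az_az_a^T$.

The points with $|z_a|<1/2$ have total weight at most $n4^{-t}\le W/2$. So some group carries weight at least $W/(2K)$ on points with $|z_a|\ge1/2$. The direction of any one of these means has inner product at least $1/3$ with all of them. Hence $\lambda_1\ge W/(18K)$, and (A.4) gives $\sum_a\omega_a\langle z_a,\hat u\rangle^2\ge W/(100K)$. The claim follows. ∎

**Lemma 3.** *Let $K=2$. Consider a normalized array of dimension $d\le L\epsilon^2/\eta^2$ with $|N|_{op}^2\le\tau/\epsilon$. From six copies one can compute a unit vector $\hat u$ such that w.h.p. $\max_a|\langle z_a,\hat u\rangle|\ge1/2$.*

*Proof.* Let $G_1$ be the larger group and $n_2:=|G_2|\ge m$. By (A.1), $|\bar z_1|\le\sqrt2\epsilon$, so $|z_a|\le3\epsilon$ on $G_1$. A mean $\mu$ of norm one therefore belongs to $G_2$.

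*The signal.* Let $T:=\sum_az_a(z_a^{\otimes2})^T$, a $d\times d^2$ matrix. We have $\sum_{a\in G_1}(z_az_a^T)^{\otimes2}\preceq9\epsilon^2\,I\otimes M$. So the contribution of $G_1$ to $T$ has operator norm at most $3\epsilon|N|_{op}^2\le3\tau$. Consequently
$$|T-n_2\mu(\mu^{\otimes2})^T|_{op}\le3\tau+3\epsilon n_2\le n_2/100,\qquad\Big|\sum_a(z_az_a^T)^{\otimes2}\Big|_{op}\le2n_2.$$

*The noise.* Three copies give $\widehat T:=\sum_aZ_a(Z_a'\otimes Z_a'')^T=T+\Xi$. As a vector of $\mathbb R^{d^3}$, $\Xi$ has covariance
$$\sum_a\Big[\big(z_az_a^T+\operatorname{Cov}\xi_a\big)^{\otimes3}-(z_az_a^T)^{\otimes3}\Big]\preceq VI,\qquad V:=6s^2n_2+3s^4\tau/\epsilon+ns^6.$$
For a fixed matrix $Q$ with $k\ge d$ orthonormal columns, (A.2) then gives
$$|\Xi Q|_{op}\lessapprox\sqrt{Vk}+(1+s\sqrt d)(1+s\sqrt k).$$
Put $A:=\sqrt{Vd}+1+s^2d$. Taking $k=d^2$ shows that $|\Xi|_{op}\lessapprox\sqrt dA$. Taking $k=d$ shows that $|\Xi B^T|_{op}\lessapprox A|B|_{op}$ for any fixed $d\times d^2$ matrix $B$.

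Let $\widehat T'=T+\Xi'$ be an independent copy of $\widehat T$. Conditioning on it in the first term below,
$$|\widehat T\widehat T'^T-TT^T|_{op}\le|\Xi\widehat T'^T|_{op}+|T\Xi'^T|_{op}\lessapprox An_2+\sqrt dA^2.$$

We claim that $\sqrt dA^2\ll n_2^2$, which also gives $A\ll n_2$. Let $y:=s^2\sqrt d$. By (A.5),
$$(\beta^2y^3)^2\lessapprox(s^4\beta L\epsilon^3)^2(s^4\beta^2L)\ll1.$$
Both $d$ and $\sqrt d/\epsilon$ are $\lessapprox L=\beta^2m$, and $n=\beta^2m^2$. Therefore
$$\sqrt dA^2\lesssim n_2yd+\tau y^2\frac{\sqrt d}\epsilon+ny^3+\sqrt d+y^2d^{3/2}\lessapprox n_2^2\beta^2(1+y^3)\ll n_2^2.$$

It follows that $\widehat T\widehat T'^T$ is within $n_2^2/10$ of $n_2^2\mu\mu^T$ in operator norm. Its leading left singular vector satisfies $|\langle\hat u,\mu\rangle|\ge0.8$. ∎

The outputs of both procedures are unchanged when the input is multiplied by a positive number. So the normalizing factor need not be known.

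## B Main proofs

### B.1 Proof of Proposition 1

Place half of the $n-2m$ points of $G_1$ at $\delta e_1$ and half at $-\delta e_1$. Place the $m$ points of $G_2$ at $\Delta e_2$ and the $m$ points of $G_3$ at $2\Delta e_2$.

The correction of [1] is $\widehat\Gamma_{aa}=\langle X_a-X_{b_1},X_a-X_{b_2}\rangle$, where $b_1,b_2\ne a$ give the two smallest values of
$$V(a,b)=\max_{c,d\notin\{a,b\}}\frac{|\langle X_a-X_b,X_c-X_d\rangle|}{|X_c-X_d|},\qquad0/0:=0.$$
Every point has at least two duplicates. Taking for $c,d$ duplicates of $a,b$ shows that $V(a,b)=0$ if and only if $X_a=X_b$. Hence $\widehat\Gamma=0$.

At the matrix of a partition, the objective is then $|X|_F^2$ minus the K-means cost. This cost is $(n-2m)\delta^2\ge n\delta^2/2$ for $\mathcal G$. It is $m\Delta^2/2<n\delta^2/2$ for the partition that splits $G_1$ and merges $G_2$ with $G_3$. ∎

### B.2 Proof of Theorem 1

Take $\sigma=1$. For small $c$, one of the last two terms of (3.1) is at least $\Delta_*^2/4$. So at least one of the following holds:
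$$\text{(i)}\ \ \Delta^2\le4cD^{-3}\beta\sqrt p,\qquad\qquad\text{(ii)}\ \ \Delta^4\le(4cD^{-3})^2\beta L\rho^{-\alpha}.$$
Since $\Delta\ge1$, case (ii) forces $L\rho^{-\alpha}\ge(4c)^{-2}$.

**Step 1: a scalar law.** Let $\pi:=8m/n\le1/2$. We define a variable $z\in[-1,1]$, a number $\gamma\ge0$ and integers $j,q$.

- *Case (i).* Let $z+\pi$ be Bernoulli with parameter $\pi$. Its two values define two groups. Put $\gamma=0$, $j=2$ and $q=p$.
- *Case (ii), $K\ge3$.* Let $z=\pm1$ with probability $\pi/2$ each, and $z=0$ otherwise. Its three values define three groups.
- *Case (ii), $K=2$.* Put $b:=1/(2\rho)\le1/2$. Let $z$ take the values $1$, $-b$ and $b/2$ with respective probabilities
$$\pi,\qquad\tfrac\pi3(4b^{-3}-b^{-1}),\qquad\tfrac{8\pi}3(b^{-3}-b^{-1}),$$
and the value $0$ otherwise. These three probabilities sum to at most $4\pi b^{-3}=256\rho^3/L\le1$. The groups are $\{z=1\}$ and $\{z\ne1\}$. Direct computation gives $\mathbb Ez=\mathbb Ez^3=0$, $\pi\le\mathbb Ez^2\le3\pi/b$ and $\mathbb Ez^4\le3\pi$.

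In case (ii), put $\gamma:=\mathbb Ez^2$, $j:=4$ and $q:=\lfloor1/(8\rho^2\gamma)\rfloor$. Then $L\rho^{-\alpha}\lesssim q\le L\le p$.

In every case, the moments of $z$ of order less than $j$ are those of $\mathcal N(0,\gamma)$. Both $\mathbb E|z|^j$ and $\gamma^2$ are at most $3\pi$, and
$$\omega:=\frac{\Delta^2}{\beta^{2/j}\sqrt q}\lesssim\frac c{D^3}.\tag{B.1}$$
In particular $q\gtrsim D^6/c^2$.

**Step 2: the prior.** Step 1 defines $K_0\in\{2,3\}$ groups, which we build on the first $n_0:=n-(K-K_0)m$ indices. Each other group receives $m$ indices and a fixed, distant mean.

Draw $u$ uniformly on the unit sphere of $\mathbb R^q\subset\mathbb R^p$. For $a\le n_0$, draw independent $z_a\sim z$ and $g_a\sim\mathcal N(0,I_q)$, and set
$$\nu_a:=\Delta\big(z_au+\sqrt\gamma\,(I_q-uu^T)g_a\big).$$

Let $\Omega$ be the event that every group has at least $m$ points and $|g_a|^2\le4q$ for all $a$. On $\Omega$ the parameter belongs to $\Theta$. This is clear in case (i). In case (ii), the centers are among $0,\pm\Delta u$, and the squared distance from $\nu_a$ to its center is at most $\delta^2/4+4q\gamma\Delta^2\le\delta^2$.

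Given $(z_1,z_2)$, each of the $K_0$ groups has expected size at least $2m$. Chernoff bounds give
$$\mathbb P(\Omega^c\mid z_1,z_2)\le3e^{-m/4}+ne^{-q/2}\le e^{-20D}.\tag{B.2}$$

The prior of the theorem draws $(z_1,z_2)$ first, and then the other variables conditionally on $\Omega$. Under it, $\mathbb P(x=0)\ge\pi$ and $\mathbb P(x=1)\ge1/4$. Hence $\operatorname{Var}(x)\ge m/n$.

**Step 3: Hermite expansion.** For $a\le n_0$, divide the first $q$ coordinates of $X_a$ by $\sqrt{1+\gamma\Delta^2}$. For $a>n_0$, subtract the known mean. These operations preserve degrees. Fix $(z_1,z_2)$, and let $P$ be the law of the transformed data *without* conditioning on $\Omega$. Norms and inner products of polynomials refer to the standard Gaussian law $Q$.

Given $u$, the rows are independent. The component of $X_a$ orthogonal to $u$ is standard Gaussian and independent of $y_a:=\langle u,X_a\rangle$. With $A:=\Delta/\sqrt{1+\gamma\Delta^2}\le\Delta$, we have
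$$\mathbb Ee^{wy_a-w^2/2}=\phi_a(Aw),\qquad\phi_a(w):=e^{-\gamma w^2/2}\,\mathbb Ee^{wz_a}=\sum_k\phi_{a,k}w^k,$$
where $\phi_a:=1$ for $a>n_0$.

For $a\ge3$, moment matching gives $\phi_{a,k}=0$ for $0<k<j$. It also gives $|\phi_a-1|\le e^{1/2}(\mathbb E|z|^j+\gamma^2)\le10\pi$ on the complex unit circle. By Cauchy's estimate, $|\phi_{a,k}|\le10\pi$ for $k\ge j$. For $a\le2$, where $z_a$ is fixed, Cauchy's estimate gives $|\phi_{a,k}|\le e^{3/2}\le5$.

Let $h_k$ be the orthonormal Hermite polynomials. Their generating function gives $\mathbb Eh_k(y_a)=\sqrt{k!}\,\phi_{a,k}A^k$. So every polynomial $g$ satisfies $\mathbb E_Pg=\sum_{k\le\deg g}\langle\Psi_k,g\rangle$, where $\Psi_0=1$ and
$$\Psi_k:=A^k\,\mathbb E_u\sum_{k_1+\dots+k_n=k}\ \prod_a\sqrt{k_a!}\,\phi_{a,k_a}\,h_{k_a}(\langle u,X_a\rangle).$$

Recall that $\mathbb E_Q\,h_k(\langle u,X_a\rangle)h_l(\langle u',X_a\rangle)=\mathbf 1_{k=l}\langle u,u'\rangle^k$. With $u'$ an independent copy of $u$, it follows that
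$$\|\Psi_k\|_2^2=A^{2k}\,\mathbb E\langle u,u'\rangle^k\sum_{k_1+\dots+k_n=k}\ \prod_ak_a!\,\phi_{a,k_a}^2.$$
This vanishes for odd $k$. For even $k$, use $\mathbb E\langle u,u'\rangle^k\le(k/q)^{k/2}$ and $\prod_ak_a!\le k^k$. Put $y:=\beta^{2/j}/100$. Since $n\pi^2\beta^2\le64$,
$$\sum_{k_1+\dots+k_n=k}\ \prod_a\phi_{a,k_a}^2\le y^{-k}\prod_a\sum_i\phi_{a,i}^2y^i\le4y^{-k}\exp(200n\pi^2y^j)\lesssim y^{-k}.$$
We conclude that
$$\|\Psi_k\|_2^2\lesssim(100\,k^{3/2}\omega)^k.\tag{B.3}$$

**Step 4: $P$ and $Q$ almost agree on low degrees.** Gaussian hypercontractivity [18, Chapter 5] states that $\|g\|_r\le(r-1)^{k/2}\|g\|_2$ whenever $r\ge2$ and $\deg g\le k$. For $\deg g\le2D$, Hölder's inequality then gives
$$|\langle\Psi_k,g^2\rangle|\le\|\Psi_k\|_{2D+1}\|g\|_{2+1/D}^2\le e^2(2D)^{k/2}\|\Psi_k\|_2\|g\|_2^2.$$
By (B.1) and (B.3), the sum of $e^2(2D)^{k/2}\|\Psi_k\|_2$ over even $k\in[2,4D]$ is $\lesssim D^{5/2}\omega$. For small $c$, it is at most $\zeta:=1/(10\sqrt D)$. Hence, whenever $\deg g\le2D$,
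$$|\mathbb E_Pg-\mathbb E_Qg|\le\zeta\|g\|_2,\qquad|\mathbb E_Pg^2-\|g\|_2^2|\le\zeta\|g\|_2^2.\tag{B.4}$$

**Step 5: conclusion.** Let $f$ be nonconstant, of degree at most $D$. Its squared correlation with $x$ is invariant under affine changes of $f$, so assume $\mathbb E_Qf=0$ and $\|f\|_2=1$. By (B.4) with $g=f^2$ and hypercontractivity, $\mathbb E_Pf^4\le2\cdot9^D$. The Cauchy–Schwarz inequality and (B.2) give
$$\mathbb E_P[f^2\mathbf 1_{\Omega^c}]\le2\cdot3^De^{-10D},\qquad\mathbb E_P[|f|\mathbf 1_{\Omega^c}]\le2e^{-10D}.$$
Together with (B.4), this shows that under the prior, for every value of $(z_1,z_2)$,
$$|\mathbb E[f\mid z_1,z_2]|\le2\zeta,\qquad\mathbb E[f^2\mid z_1,z_2]\ge1-2\zeta.$$

Since $x$ is a function of $(z_1,z_2)$, we get $\operatorname{Cov}(f,x)^2\le4\zeta^2\operatorname{Var}(x)$, while $\operatorname{Var}(f)\ge1/2$. The squared correlation is thus at most $8\zeta^2\le1/D$. Every affine function of $f$, constants included, has risk at least $(1-1/D)\operatorname{Var}(x)$. ∎

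### B.3 Proof of Theorem 2

Take $\Delta=1$, so that $\Delta_*\le\theta$.

**Step 1: the case $\beta\ge\theta$.** Here $\sigma^2\sqrt p\le\theta$. By Gaussian and chi-square tail bounds, with probability $1-1/n$ all pairs satisfy
$$\Big||X_a-X_b|^2-2\sigma^2p-|\nu_a-\nu_b|^2\Big|\lessapprox\sigma|\nu_a-\nu_b|+\sigma^2\sqrt p\ll1+|\nu_a-\nu_b|.$$
Thresholding $|X_a-X_b|^2-2\sigma^2p$ at $1/2$ recovers $\mathcal G$.

From now on $\beta<\theta$. Then $n>\theta^{-2}$, so w.h.p. implies probability at least $1-1/n$. We will only use
$$p\ge L,\qquad\beta,\sigma,\delta\ll1,\qquad\sigma^2\beta\sqrt p\ll1,\qquad\sigma^4\beta L\delta^\alpha\ll1.\tag{B.5}$$

**Step 2: reduction to $p\le n$.** Suppose that $p>n$, and take three copies $Y=N+E$, $Y'$ and $Y''$. Apply Lemma 1 to the transposes of $Y$ and $Y'$. It holds with $\tau_1:=C_2\ell^3\sigma^2\sqrt{pn}\ll m$, for a large absolute constant $C_2$. The resulting matrix $\widehat H$ satisfies, with $H:=NN^T$,
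$$\tfrac12(H+\tau_1I)\preceq\widehat H+2\tau_1I\preceq3(H+\tau_1I).$$

Set $A:=(\widehat H+2\tau_1I)^{-1/2}Y$. For a fixed $y\in\mathbb R^p$, w.h.p. $|Ey|^2\le\tau_1|y|^2/100$. Moreover
$$|(H+\tau_1I)^{-1/2}Ny|^2=|y|^2-\tau_1y^T(M+\tau_1I)^{-1}y.$$
Taking $y=\nu_a-\bar\nu_k$ for $a\in G_k$ gives $|Ay|\le4\delta$.

Now take $y=\bar\nu_k-\bar\nu_l$ with $k\ne l$. Then $y=N^Tb$ for some $b$ with $|b|^2\le2/m$. The subtracted term is therefore at most $2\tau_1/m\ll1$, and $|Ay|\ge1/2$.

Finally, $|A|_{op}^2\lesssim1+|E|_{op}^2/\tau_1\lesssim\sqrt{p/n}$. Add independent Gaussian noise to the vectors $2AY''_a$ to make their covariance isotropic. They then follow our model in dimension $n$, with separation $1$, radius $8\delta$ and known variance $\sigma'^2\lesssim\sigma^2\sqrt{p/n}$. Since $\sigma'^2\beta\sqrt n=\sigma'^2L\ll1$, condition (B.5) still holds. We may thus assume $p\le n$.

**Step 3: spectral splitting.** Create $J=O(K^2\ell^2)$ copies, enough for all that follows. They have noise level $s/10$, where $s:=10\sigma\sqrt{J\ell}$. Lemma 1 applies to them with $\tau_0:=C_1\ell^2s^2\sqrt{pn}\ll m$, and gives nested projectors $\Pi_r$. Define
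$$\epsilon^2:=400K(\delta^2+\tau_0/n),\qquad d_i:=K+\lceil n\epsilon^i/\tau\rceil\quad(i=2,3).$$
We have $\epsilon\ll1$ and $L\epsilon^\alpha\lessapprox1+L\delta^\alpha$. So (B.5) implies (A.5).

The data have scatter at most $n\delta^2$. By (A.1) and (A.4),
$$100\,|N(I-\Pi_K)|_F^2\le n\epsilon^2,\qquad100\,|N(I-\Pi_{d_i})|_{op}^2\le\tau\epsilon^{2-i}\quad(i=2,3).\tag{B.6}$$

Split $\mathbb R^p$ into the ranges $V_0,V_1,V_2,V_3$ of
$$\Pi_K,\qquad\Pi_{d_3}-\Pi_K,\qquad\Pi_{d_2}-\Pi_{d_3},\qquad I-\Pi_{d_2}.$$
Then $\dim V_1\lessapprox1+L\epsilon^3$ and $\dim V_2\le L\epsilon^2/\eta^2$. By (B.6) and (A.1), the component of every $\nu_a$ in $V_3$ has norm at most $\eta+2\delta\le1/10$.

**Step 4: removing directions.** For $i=1,2$ we build a subspace $U_i\subset V_i$ in $400K^2\ell$ rounds, starting from $\{0\}$ and stopping early if $U_i=V_i$. In each round, project fresh copies on the orthogonal complement of $U_i$ in $V_i$. Run the procedure of Lemma 3 if $K=2$ and $i=2$, and that of Lemma 2 otherwise. Add the output to $U_i$.

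Let $R$ be the largest norm of a projected mean, and let $\Phi$ be the sum of the squared norms of the $K$ projected group averages. Neither increases from one round to the next. We have $\Phi\le KR^2$, and initially $\Phi\le n$.

Suppose that $R\ge1/10$. By (B.6) and $20\delta\le\epsilon$, the projected array divided by $R$ is normalized and meets the assumptions of the lemma used. So w.h.p. some group average has a component of size at least $R/(20\sqrt K)$ along the new direction. This round multiplies $\Phi$ by at most $1-1/(400K^2)$.

As long as $R\ge1/10$ we have $\Phi\ge1/200$. Since $ne^{-\ell}<1/200$, we end with $R<1/10$.

**Step 5: clustering.** Every $\nu_a$ is now within $\sqrt3/10$ of $U:=V_0\oplus U_1\oplus U_2$. After projection on $U$, means from different groups are at least $0.6$ apart, and means from the same group are at most $2\delta$ apart.

Since $\dim U\lessapprox1$, the projected noise of a last copy has norm $\ll1$ in every row, w.h.p. Linking the projected rows at distance at most $1/3$ recovers $\mathcal G$. The procedure uses polynomially many matrices, all of polynomial size. ∎

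### B.4 Proof of Proposition 2

Take two copies $Y,Y'$. For a set $S$ of $m$ indices, let $\bar Y_S$ be the average of the corresponding rows. By Gaussian concentration and a union bound, with probability $1-1/(2n)$ every $\bar Y_S$ is within $b\lesssim\sigma\sqrt{p/m+\log n}$ of its expectation.

Among the subspaces spanned by $K$ of these averages, let $U$ minimize $\max_S\operatorname{dist}(\bar Y_S,U)$. Each $\bar Y_S$ is within $\delta+b$ of a convex combination of the centers. Choosing one set inside each group thus shows that the minimum is at most $2(\delta+b)$. Every center is therefore within $3(\delta+b)$ of $U$.

Project $Y'$ on $U$. With probability $1-1/(2n)$, its noise has norm $\lesssim\sigma\sqrt{K+\log n}$ in every row. For $C$ large, linking the projected rows at distance at most $\Delta/2$ recovers $\mathcal G$. ∎
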